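# Collaborative Learning by Voting over a Few Personalized Models

Claude

*Autonomous unpublished manuscript*

## Abstract

In collaborative learning, each of $N$ clients would like a model trained on its own weighted mixture of all clients' data. Training that many models is expensive, and the usual remedy is to partition the clients into $K$ groups. Its guarantees require a cluster structure. We show that no structure is needed if each client may take its own vote over the $K$ models. With $M$ examples in total and VC dimension $d$, fewer than $M/(4d)$ personalized models match the risk of the personalized model of every mixture, up to the estimation term in that model's own generalization bound. The voting rule uses neither data nor densities. This number of models is optimal up to a constant factor, and there are instances where voting needs $O(\log N)$ models while every partition needs $\Omega(N)$. When the matrix of mixture weights has rank $r$, a second rule reaches accuracy $\epsilon$ with $\widetilde O(r/\epsilon)$ models. This is optimal up to logarithmic factors for $\epsilon\ge 2/r$.

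## 1 Introduction

A client with little data can often learn a better model by borrowing data from other clients. Blum et al. (2017) distinguished a centralized setting, in which all clients share one model, from a personalized setting, in which each gets its own. The first can be inaccurate when the distributions differ, and the second is costly when there are many clients.

Ding & Wang (2022) asked whether $K\ll N$ models can do the work of $N$ personalized ones. They give each client a collaboration vector, which weights the clients' samples, and define its personalized model by weighted empirical risk minimization (ERM). They then group clients with similar vectors and train one model per group. Their guarantees depend on the modularity or the approximation stability of these vectors. They exclude a set of bad clients, and they compare upper bounds on two risks rather than the risks themselves.

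In this paper we answer the question for arbitrary distributions and arbitrary collaboration vectors. Partitioning cannot succeed in this generality, so we let every client consult all $K$ models. The models were trained on known mixtures, so their predictions at a point carry evidence about where that point came from and what its label is. We turn this evidence into a prediction for any other mixture.

We prove that fewer than $M/(4d)$ models then suffice for all mixtures at once. When each client has $m<d$ examples and cannot learn alone, this is fewer than $N$ by a factor of $4d/m$. Training randomly chosen clients gives the same guarantee on average. For collaboration vectors of low rank, we improve the dependence on the accuracy from $1/\epsilon^2$ to $1/\epsilon$. Both rates come with lower bounds that hold for every way of combining the models, even when the distributions are known.

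## 2 Related Work

Generalization bounds for learning from several sources go back to Crammer et al. (2008) and Ben-David et al. (2010). Mansour et al. (2020), Ghosh et al. (2020) and Ding & Wang (2022) assigned each client to one of $K$ models. Deng & Qiao (2024) assumed that $K$ hypotheses fit all clients, and Guo et al. (2026) bounded the approximation error of $K$ models under a clustering assumption. Theorem 4 below limits every method that gives each client one of $K$ predictors.

Combining models for mixtures has also been studied. Mansour et al. (2008) and Hoffman et al. (2018) weighted one model per source by the source densities, for sources with equal or similar labeling rules. Marfoq et al. (2021) averaged component models under a common marginal distribution. Deng et al. (2023) predicted the weighted ERM solution from the weights, for smooth and strongly convex losses. Omnipredictors (Gopalan et al., 2022) and universal adaptability (Kim et al., 2022) build one predictor for many objectives from a few hypotheses, by fitting residuals on labeled data. To our knowledge, no earlier result serves all mixtures with fewer models than sources without a structural assumption.

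Our proofs borrow several tools. The first rule applies the update for sleeping experts (Blum & Mansour, 2007; Cesa-Bianchi et al., 2007) separately at each point. Keeping a model only after a failure is the classical conversion of a mistake bound into a compression scheme (Floyd & Warmuth, 1995). The second rule combines the difference estimator of survey sampling with Lewis-weight sampling (Talagrand, 1990; Cohen & Peng, 2015). Musco et al. (2022) used a related refinement in stages for active regression.

## 3 Preliminaries

There are $N\ge2$ clients. Client $j$ has $m_j\ge1$ examples from a distribution $\mathcal D_j$ on $\mathcal X\times\mathcal Y$, and $M=\sum_jm_j$. The label set $\mathcal Y$ is finite, and the loss $\ell:\mathcal Y\times\mathcal Y\to[0,1]$ is arbitrary. For a collaboration vector $\alpha$ in the simplex $\Delta^N$, let

$$\mathcal D_\alpha=\sum_j\alpha_j\mathcal D_j,\qquad \mathcal L_\alpha(h)=\mathbb E_{\mathcal D_\alpha}\ell(h(x),y),\qquad s(\alpha)=\Big(\sum_j\frac{\alpha_j^2}{m_j}\Big)^{1/2}.$$

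For binary labels and a class $\mathcal H$ of VC dimension $d$, Theorem 1 of Ding & Wang (2022) bounds the excess risk of weighted ERM by a divergence term plus the estimation term $2\lambda_0s(\alpha)$. Here $\delta$ is the failure probability and

$$\lambda_0=\sqrt{8\big(d\ln(2M)+\ln(8/\delta)\big)}.$$

We write $h_\alpha$ for the *personalized model* of $\alpha$. Our upper bounds condition on the training data and treat the $h_\alpha$ as arbitrary fixed predictors, so they apply to any training procedure. The *gap* of a predictor $g$ is

$$\Gamma_\alpha(g)=\mathcal L_\alpha(g)-\mathcal L_\alpha(h_\alpha).$$

Client $i$ has a vector $\alpha_i$, the $i$-th row of the collaboration matrix $\mathbf A$. We abbreviate $h_i=h_{\alpha_i}$, $s_i=s(\alpha_i)$ and $\Gamma_i=\Gamma_{\alpha_i}$. A set of models *$\epsilon$-serves* client $i$ if $\Gamma_i(g)\le\epsilon$ for some possibly randomized $g$ that depends on $x$ only through the predictions of these models.

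The gap is measured on the mixture for which $h_i$ was trained. On the client's own distribution, the difference of the two risks is at most $\Gamma_i(g)+2\,\mathrm{TV}(\mathcal D_i,\mathcal D_{\alpha_i})$. We use total variation here because a vote need not belong to $\mathcal H$.

## 4 Our Work

### 4.1 Collaboration with Voting

Fix $\lambda>0$ and set

$$K_\lambda=\frac{2M\ln(N|\mathcal Y|)}{\lambda^2},\qquad \tau_j(\alpha)=\tanh\frac{\lambda\alpha_j}{m_js(\alpha)}.$$

Consider a list $\alpha^1,\dots,\alpha^K$ with personalized models $h^1,\dots,h^K$. At a point $x$ we keep a weight for each possible source $j$ and label $y$, starting from $W^0_{j,y}(x)=1$. The *vote* of the first $k$ models for a vector $\alpha$ is

$$g^k_\alpha(x)=\arg\min_{\hat y\in\mathcal Y}\ \sum_{j,y}\tau_j(\alpha)\,W^k_{j,y}(x)\,\ell(\hat y,y),\tag{1}$$

with ties broken in a fixed order. The weights are updated by

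$$W^k_{j,y}(x)=W^{k-1}_{j,y}(x)\Big(1+\tau_j(\alpha^k)\big[\ell(g^{k-1}_{\alpha^k}(x),y)-\ell(h^k(x),y)\big]\Big).\tag{2}$$

The vote uses only the collaboration vectors, the numbers $m_j$ and the predictions $h^1(x),\dots,h^k(x)$.

**Lemma 1.** *For every list and all distributions $\mathcal D_1,\dots,\mathcal D_N$,*

$$\sum_{k=1}^K\frac{\Gamma_{\alpha^k}(g^{k-1}_{\alpha^k})}{s(\alpha^k)}\le\frac\lambda2\,(K+K_\lambda).$$

Thus new personalized models can substantially beat the vote of their predecessors only a bounded number of times.

**Theorem 1.** *For any distributions, any set $\mathcal A\subseteq\Delta^N$ and any $\lambda>0$, there is a list of $K<K_\lambda$ vectors of $\mathcal A$ such that*

$$\mathcal L_\alpha(g^K_\alpha)\le\mathcal L_\alpha(h_\alpha)+\lambda s(\alpha)\qquad\text{for every }\alpha\in\mathcal A.$$

*For binary labels and $\lambda=\lambda_0$, this gives $K<M/(4d)$.*

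Both statements are proved in Appendix A. Theorem 1 has no bad clients, and taking $\mathcal A=\Delta^N$ covers future clients as well.

The proof allows any positive numbers in place of the $m_j$. Take $\lambda=\epsilon$ and $m_j=\max_i\alpha_{ij}$, dropping unused sources. Then $s_i\le1$, so all clients are $\epsilon$-served by fewer than

$$\frac{2\kappa\ln(N|\mathcal Y|)}{\epsilon^2}\ \text{ models},\qquad\text{where }\kappa=\sum_j\max_i\alpha_{ij}.\tag{3}$$

If each client draws evenly on $n$ sources, then $\kappa\le N/n$ for every collaboration graph.

Theorem 1 bounds the number of models that are kept. Algorithm 1 also limits the number that are trained. It uses an independent validation sample of $m_j$ examples from each client $j$. We write $\widehat{\mathcal L}_i$ for the $\alpha_i$-weighted validation risk.

**Algorithm 1** Multiplicative-Weights Vote, with training budget $T\le N$

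1. Start with the empty list, $K=0$. Draw $T$ distinct clients in uniformly random order.
2. For each drawn client $i$, train $h_i$. If $\widehat{\mathcal L}_i(g^K_{\alpha_i})>\widehat{\mathcal L}_i(h_i)+\lambda s_i$, append $\alpha_i$ to the list and increase $K$.
3. Return to every client $i$ a minimizer $g_i$ of $\widehat{\mathcal L}_i$ among $g^0_{\alpha_i},\dots,g^K_{\alpha_i},h^1,\dots,h^K$.

**Theorem 2.** *The following hold for any distributions and any collaboration matrix.*

*(a) Draw $K=\lceil K_\lambda\rceil$ clients independently, with probabilities proportional to $s_i$, and list their vectors. Let $\bar g_i$ predict with $g^k_{\alpha_i}$ for a uniformly random $k\in\{0,\dots,K-1\}$. Then*

$$\mathbb E\,\frac1N\sum_i\Gamma_i(\bar g_i)\le\frac1N\sum_i\lambda s_i.$$

*(b) Algorithm 1 keeps fewer than $K_\lambda$ models. There is a set $\mathcal B$ of bad clients with $\mathbb E|\mathcal B|\le(N-T)K_\lambda/T$ such that, with probability at least $1-\delta$, every $i\notin\mathcal B$ satisfies*

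$$\Gamma_i(g_i)\le\Big(\lambda+\sqrt{2(K_\lambda+2)\ln N+2\ln(6/\delta)}\Big)s_i.$$

Appendix B contains the proof. Part (a) needs no validation data. To interpret part (b), take binary labels, $\lambda=\lambda_0$ and $M\le d^2$. The gap is then at most the original estimation term $2\lambda_0s_i$. Training $\lceil M/(4d\gamma)\rceil$ models leaves an expected fraction of at most $\gamma$ of bad clients.

### 4.2 Collaboration with Moment Matching

From now on $\mathcal Y=\{\pm1\}$ and $\ell$ is the 0–1 loss. A function $g:\mathcal X\to[-1,1]$ denotes the randomized predictor with mean $g(x)$, whose loss is $(1-yg(x))/2$.

Suppose that $\mathbf A$ has rank $r$, as it does when every client mixes the same $r$ pools of data. Low rank does not imply few clusters, since exponentially many such mixtures can be far apart. It nevertheless permits a better dependence on $\epsilon$ than (3).

The starting point is that the clients' total risk depends on their predictions at $x$ only through the vector $\sum_ig_i(x)\alpha_i$. We therefore estimate $\sum_ih_i(x)\alpha_i$ from a few trained models and look for predictions in $[-1,1]$ that reproduce the estimate. Such predictions may not exist. We ensure that they do, with high probability, by shrinking the target toward zero and halving the shrinkage at each stage.

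Let a matrix of rank $r$ have $n$ nonzero rows, and let $a_1,\dots,a_n\in\mathbb R^r$ be their coordinates in a basis of the row space. Its *Lewis weights* are the unique positive numbers satisfying

$$\omega_i^2=a_i^\top G^{-1}a_i,\qquad G=\sum_l a_la_l^\top/\omega_l.$$

They exist, do not depend on the basis, and sum to $r$ (Lewis, 1978; Cohen & Peng, 2015). For $\epsilon\in(0,1/2]$, put $J=\lceil\log_2(2/\epsilon)\rceil$ and $\Lambda=2^{14}\ln(72n^2J/\epsilon)$. Call row $i$ *light* if $\omega_i\le\epsilon/(128\Lambda)$.

**Algorithm 2** Moment-Matching Vote

*Training.* For $t\le J$ and $i\le n$, independently set $\xi^t_i=1/p^t_i$ with probability $p^t_i=\min\{1,2^{t+1}\Lambda\omega_i\}$, and $\xi^t_i=0$ otherwise. Train $h_i$ for $i\in I=\{i:\xi_i^t>0\text{ for some }t\}$.

*Prediction at $x$.* Write $u_i=h_i(x)$ and $u^t=(1-2^{-t})u$.

1. Set $R_0=\{1,\dots,n\}$ and $g^0=0$.
2. For $t=1,\dots,J$, let $F_t$ consist of the light $i\in R_{t-1}$ with $\xi^t_i>0$, and let $R_t=R_{t-1}\setminus F_t$. Let $g^t\in[-1,1]^{R_t}$ be the solution of least Euclidean norm of
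$$\sum_{i\in R_t}g^t_ia_i=\sum_{i\in R_{t-1}}\big(g^{t-1}_i+\xi^t_i(u^t_i-g^{t-1}_i)\big)a_i-\sum_{i\in F_t}u^t_ia_i.\tag{4}$$
3. Output $g_i(x)=u_i$ for light $i\in I$. For all other $i$, output $g_i^J$, or $0$ if some system was infeasible.

Equation (4) involves $u_i$ only for trained clients.

**Lemma 2.** *Algorithm 2 satisfies $\mathbb E|I|\le16\Lambda r/\epsilon$, and each light row belongs to $I$ with probability at most $1/8$. For every $x$ and every $f$ in the column space of the matrix,*

$$\Big|\mathbb E\sum_i\big(h_i(x)-g_i(x)\big)f_i\Big|\le\epsilon\|f\|_1.$$

**Theorem 3.** *Let $\mathbf A$ have rank $r$, and let the distributions be arbitrary.*

*(a) Run on $\mathbf A$, Algorithm 2 trains $O\big(\frac r\epsilon\ln\frac N\epsilon\big)$ models in expectation, and $\big|\mathbb E\frac1N\sum_i\Gamma_i(g_i)\big|\le\epsilon/2$.*

*(b) There is $k_0=O\big(\frac r\epsilon\ln\frac{2r}\epsilon\big)$ such that the models of $T$ distinct uniformly random clients $\epsilon$-serve all but an expected fraction $k_0/(T+1)$ of the clients. Some set of $O(k_0\ln N)$ personalized models $\epsilon$-serves every client.*

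The proofs are in Appendix C. Approximate low rank is enough for part (a). Replacing each $\alpha_i$ by $\tilde\alpha_i\in\Delta^N$, with the models unchanged, changes the average gap by at most $\frac1N\sum_i\|\alpha_i-\tilde\alpha_i\|_1$. Replacing each vector by its cluster center is a special case.

### 4.3 Limits of Partitioning and Voting

In this subsection each personalized model minimizes $\mathcal L_\alpha$ over a class $\mathcal H$ of VC dimension $O(\log N)$. Every client counted in a lower bound has $\mathcal D_i=\mathcal D_{\alpha_i}$, so the bounds concern its own risk. In Theorems 4 and 5, $n$ is a power of two.

**Theorem 4.** *There is an instance with $N=3n$ and $\kappa\le2$ in which $n$ clients have personalized models of risk zero, but any single predictor has risk at most $1/4$ for at most four of them.*

On this instance a partition needs $N/12$ models to reach risk $1/4$. By (3), voting reaches risk $\epsilon$ with $4\ln(2N)/\epsilon^2$ models.

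**Theorem 5.** *Let $N=3nB$ for a positive integer $B$, and let $n^{-1/4}\le\epsilon\le1/4$. There is an instance in which every $\alpha_i$ is uniform on $n$ clients, and any $K\le B\ln n/(64\epsilon^2)$ members of $\mathcal H$ fail to $\epsilon$-serve at least $N/8$ clients.*

With $m_j=m$ and $\epsilon=\lambda s_i=\lambda/\sqrt{nm}$, this threshold equals $M\ln n/(192\lambda^2)$. Hence $K_\lambda$ is optimal up to a constant factor in this range, including its logarithm, whenever $n\ge N^{\Omega(1)}$.

**Theorem 6.** *Let $r\ge10$ be even and $2/r\le\epsilon\le1/4$. There is an instance with $N\le r^2$ and $\operatorname{rank}\mathbf A=r$ in which all personalized models have risk zero, and any $K\le r/(200\epsilon)$ members of $\mathcal H$ fail to $\epsilon$-serve at least $N/4$ clients.*

No gap is negative on this instance, so the average gap is at least $\epsilon/4$. The rate $r/\epsilon$ is therefore optimal up to logarithms, both for the average client and for all clients. The three theorems are proved in Appendices D and E.

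## 5 Conclusion

A few models can replace all personalized models without any cluster structure, provided that clients vote over them. In the ranges covered by our lower bounds, the number required is $\Theta(M\log N/\lambda^2)$ in general and $\widetilde\Theta(r/\epsilon)$ at rank $r$. The price is that each prediction evaluates all the shared models. We have not tested the rules experimentally, and the optimal rate for $\epsilon\ll1/r$ remains open.

## A Proof of Theorem 1 and Lemma 1

*Proof of Lemma 1.* Fix $x$, and let $z^k_y\in[-1,1]$ be the bracket in (2). All weights are positive because $0\le\tau_j<1$. The prediction $h^k(x)$ is a candidate in the minimization (1), so

$$\sum_{j,y}\tau_j(\alpha^k)W^{k-1}_{j,y}(x)\,z^k_y\le0.$$

Hence the total weight never increases, and $W^K_{j,y}(x)\le N|\mathcal Y|$ for all $j$ and $y$.

For $\eta\ge0$, the concave function $z\mapsto\ln(1+z\tanh\eta)$ agrees with $\eta z-\ln\cosh\eta$ at $z=\pm1$. It is therefore at least $\eta z-\eta^2/2$ on $[-1,1]$. With $\eta_{kj}=\lambda\alpha^k_j/(m_js(\alpha^k))$, this gives

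$$\sum_k\big(\eta_{kj}z^k_y-\eta_{kj}^2/2\big)\le\ln(N|\mathcal Y|)\qquad\text{for all }x,j,y.$$

Take the expectation over $(x,y)\sim\mathcal D_j$, multiply by $m_j$, and sum over $j$. Since $m_j\eta_{kj}=\lambda\alpha^k_j/s(\alpha^k)$ and $\sum_jm_j\eta_{kj}^2=\lambda^2$, we obtain

$$\lambda\sum_k\frac{\Gamma_{\alpha^k}(g^{k-1}_{\alpha^k})}{s(\alpha^k)}-\frac{K\lambda^2}2\le M\ln(N|\mathcal Y|)=\frac{K_\lambda\lambda^2}2.\qquad\square$$

*Proof of Theorem 1.* Start with the empty list. While the current vote violates the claimed inequality at some $\alpha\in\mathcal A$, append such an $\alpha$. After $K\ge1$ steps, every summand in Lemma 1 exceeds $\lambda$. Thus $K\lambda<\lambda(K+K_\lambda)/2$, so $K<K_\lambda$ and the process stops. For the last claim, $N\le M$ gives

$$K_{\lambda_0}\le\frac{2M\ln(2N)}{8d\ln(2M)}\le\frac M{4d}.\qquad\square$$

## B Proof of Theorem 2

*Proof.* (a) Given the first $k-1$ draws, the $k$-th summand in Lemma 1 has expectation $\sum_i\Gamma_i(g^{k-1}_{\alpha_i})/\sum_is_i$. Take expectations in the lemma, divide by $K$, and use $K\ge K_\lambda$.

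(b) Lemma 1 applies to the empirical distributions of the validation samples. As in Theorem 1, fewer than $K_\lambda$ models are kept. Define

$$\mathcal B=\{i:\widehat{\mathcal L}_i(g_i)>\widehat{\mathcal L}_i(h_i)+\lambda s_i\}.$$

A drawn client is never in $\mathcal B$, because either a vote passed its test or its own model was kept. This bounds $|\mathcal B|$ when $T=N$.

For $T<N$, condition on all the data and extend the draws to a uniformly random permutation $i_1,\dots,i_N$. Let $q_t$ be the probability that the $t$-th draw is appended. Then $\sum_{t\le T}q_t\le K_\lambda$. If $i_{T+1}\in\mathcal B$, then for every $t\le T$ the vote available after $t-1$ draws fails the test for $i_{T+1}$. Given those $t-1$ draws, $i_t$ and $i_{T+1}$ have the same distribution. Hence

$$\Pr[i_{T+1}\in\mathcal B]\le\min_{t\le T}q_t\le K_\lambda/T.$$

The same holds at each of the $N-T$ positions after $T$, which proves the bound on $\mathbb E|\mathcal B|$.

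It remains to pass from validation risks to true risks. There are at most $2N^{K_\lambda}$ possible lists. So at most $3N^{K_\lambda+2}$ pairs $(i,g)$ can arise, where $g$ is a vote for $\alpha_i$ or a personalized model. This collection does not depend on the validation data. For each pair, Hoeffding's inequality gives

$$\Pr\big[|\widehat{\mathcal L}_i(g)-\mathcal L_{\alpha_i}(g)|>\theta s_i\big]\le2e^{-2\theta^2}.$$

Take $2\theta^2=\ln(6N^{K_\lambda+2}/\delta)$. By a union bound, with probability at least $1-\delta$ every $i\notin\mathcal B$ has $\Gamma_i(g_i)\le(\lambda+2\theta)s_i$. $\square$

## C Proof of Theorem 3 and Lemma 2

Let $V=\{(\langle a_i,z\rangle)_{i\le n}:z\in\mathbb R^r\}$ be the column space, and write $\|f\|_b=\sum_ib_i|f_i|$. We begin with a rescaled form of the standard Lewis-weight sampling bound.

**Lemma 3.** *Fix $\beta>0$, $b\in[\beta,1]^n$, and $1$-Lipschitz functions $\phi_i$ with $\phi_i(0)=0$. Let the $\xi_i$ be independent, equal to $1/p_i$ with probability $p_i=\min\{1,\Lambda\omega_i/\beta\}$ and to $0$ otherwise. With probability at least $1-2ne^{-\Lambda/2^{14}}$,*

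$$\Big|\sum_i(\xi_i-1)b_i\phi_i(f_i)\Big|\le\frac{\|f\|_b}{16}\qquad\text{for all }f\in V.$$

*Proof.* Let $\omega'$ and $G'$ be the Lewis weights and the matrix associated with the rows $a'_i=b_ia_i$. Put $\nu=\max_i\omega'_i/(b_i\omega_i)$. Then $G'\succeq(\beta/\nu)G$, so $\omega'_i\le b_i\omega_i\sqrt{\nu/\beta}$. This implies $\nu\le1/\beta$. Therefore $p_i\ge\Lambda\omega'_i$ whenever $p_i<1$.

Let $P_{il}=a_i'^\top G'^{-1}a'_l/\omega'_l$, and let $f'_i=b_if_i$ for $f\in V$. The definition of Lewis weights and the Cauchy–Schwarz inequality give

$$f'_i=\sum_lP_{il}f'_l,\qquad|P_{il}|\le\omega'_i,\qquad\sum_iP_{il}^2/\omega'_i=1.\tag{5}$$

Let $X$ be the supremum of the left side of the claim over $\|f\|_b\le1$. Terms with $p_i=1$ vanish, so we omit them from sums over $i$. Let $\sigma_i$ be independent uniform signs and $\theta=\Lambda/512$.

Symmetrization replaces $\xi_i-1$ by $2\sigma_i\xi_i$ inside $\mathbb Ee^{\theta X}$. The contraction principle (Ledoux & Talagrand, 1991, Theorem 4.12) removes $1$-Lipschitz maps that fix zero from the supremum of a Rademacher sum. It costs another factor of two inside any convex increasing function. Using (5), we obtain

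$$\begin{aligned}
\mathbb Ee^{\theta X}&\le\mathbb E\exp\Big(4\theta\sup_{\|f\|_b\le1}\Big|\sum_i\sigma_i\xi_if'_i\Big|\Big)\le\mathbb E\exp\Big(4\theta\max_l\Big|\sum_i\sigma_i\xi_iP_{il}\Big|\Big)\\
&\le2\sum_l\prod_i\Big(1-p_i+p_i\cosh\frac{4\theta P_{il}}{p_i}\Big)\le2n\,e^{16\theta^2/\Lambda}.
\end{aligned}$$

The last step uses $|4\theta P_{il}/p_i|\le1$ and $\cosh z\le1+z^2$ on $[-1,1]$. Markov's inequality now gives $\Pr[X>1/16]\le2ne^{-\Lambda/2^{14}}$. $\square$

*Proof of Lemma 2.* We have $\Pr[i\in I]\le2^{J+2}\Lambda\omega_i\le16\Lambda\omega_i/\epsilon$, which proves the first two claims. For the third, fix $x$ and define the slack

$$\Phi_R(v;f)=\sum_{i\in R}(|f_i|-v_if_i).$$

We use the following consequence of the Hahn–Banach theorem. A linear functional $c$ on $V$ has the form $c(f)=\sum_{i\in R}g_if_i$ with $g\in[-1,1]^R$ if and only if $c(f)\le\sum_{i\in R}|f_i|$ for all $f\in V$.

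We show by induction that, outside an event of small probability, stage $t$ is feasible and all $f\in V$ satisfy

$$\Phi_{R_t}(g^t;f)\le2\Phi_{R_t}(u^t;f),\qquad\sum_{i\notin R_t}|f_i|\le\frac{2^{t-J}}4\|f\|_1.\tag{6}$$

Both inequalities hold at $t=0$. Assume them at $t-1$, and write $R=R_{t-1}$, $F=F_t$, $g=g^{t-1}$ and $\beta=2^{-t-1}$.

*Step 1: an interior point with the same moments as $u^t$.* Since $u^t=(u^{t-1}+u)/2$ and $\Phi_R(u;f)\ge0$, (6) gives $\Phi_R(g;f)\le4\Phi_R(u^t;f)$. So $(4u^t-g)/3$ has nonnegative slack for every $f\in V$. Hence some $g^-\in[-1,1]^R$ defines the same functional on $V$. On $R$, put

$$v=\tfrac12u^t+\tfrac18g+\tfrac38g^-.$$

Then $\sum_{i\in R}(v_i-u^t_i)f_i=0$ for all $f\in V$. Set $b_i=1-|v_i|$ for $i\in R$, and $b_i=\beta$ otherwise. Since $|u_i^t|=1-2\beta$, we have $b\in[\beta,1]^n$. The four vectors $v\pm(v-u^t)$ and $v\pm(u^t-g)/8$ are convex combinations of $u^t$, $g$ and $g^-$. Consequently

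$$|v_i-u^t_i|\le b_i,\qquad|u^t_i-g_i|\le8b_i\qquad(i\in R).\tag{7}$$

*Step 2: sampling.* The vector $b$ is determined before $\xi^t$ is drawn. Apply Lemma 3 to $b$ with $\phi_i(z)=z(u_i^t-g_i)/(8b_i)$ on $R$ and $\phi_i=0$ elsewhere. This gives

$$|Z_t(f)|\le\tfrac12\|f\|_b,\qquad\text{where }Z_t(f)=\sum_{i\in R}(\xi^t_i-1)(u^t_i-g_i)f_i.$$

Apply the lemma twice more with $\phi_i(z)=|z|$, once to $b$ and once to the all-ones vector. Each $i\in F$ is light, so $1=p^t_i\xi^t_i\le2^{t-J}\xi^t_i/16$. Therefore

$$\sum_{i\in F}b_i|f_i|\le\tfrac18\|f\|_b,\qquad\sum_{i\in F}|f_i|\le\tfrac{2^{t-J}}8\|f\|_1.$$

The second bound and the induction hypothesis prove the second half of (6).

*Step 3: feasibility.* By induction, $\sum_{i\notin R}b_i|f_i|\le\beta\|f\|_1/4\le\|f\|_b/4$. Together with (7), this yields

$$\begin{aligned}
\Phi_{R_t}(u^t;f)&=\Phi_{R_t}(v;f)-\sum_{i\in F}(v_i-u^t_i)f_i\\
&\ge\sum_{i\in R_t}b_i|f_i|-\sum_{i\in F}b_i|f_i|\ \ge\ \big(1-\tfrac14-\tfrac18-\tfrac18\big)\|f\|_b\ \ge\ |Z_t(f)|.
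\end{aligned}$$

Equation (4) asks $g^t$ to represent the functional $f\mapsto\sum_{i\in R_t}u^t_if_i+Z_t(f)$. Its slack is $\Phi_{R_t}(u^t;f)-Z_t(f)$, which lies between $0$ and $2\Phi_{R_t}(u^t;f)$. So (4) is feasible and (6) holds. The total failure probability over all stages is at most $6nJe^{-\Lambda/2^{14}}=\epsilon/(12n)$.

*Step 4: bias.* Set $Z_J=0$ if a stage before $J$ is infeasible. Since $\xi^J$ is independent of the earlier stages, $\mathbb EZ_J(f)=0$. It thus suffices to bound the expectation of

$$Y=\sum_i(u_i-g_i(x))f_i+Z_J(f).$$

If every stage is feasible, then $Y=2^{-J}\sum_{i\in R_J}u_if_i$, so $|Y|\le\epsilon\|f\|_1/2$. In all cases, (5) with $b\equiv1$ gives $|f_i|\le\min\{1,\omega_i\}\|f\|_1$. Hence $\xi^J_i|f_i|\le\|f\|_1$ and $|Y|\le(2n+4)\|f\|_1\le6n\|f\|_1$. Combining the two bounds gives $|\mathbb EY|\le\epsilon\|f\|_1$. $\square$

*Proof of Theorem 3.* Run Algorithm 2 on the rows $\pi_i\alpha_i$, where $i$ ranges over any set of clients and $\pi_i>0$. We have

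$$\sum_i\pi_i\Gamma_i(g_i)=\frac12\sum_j\mathbb E_{(x,y)\sim\mathcal D_j}\Big[y\sum_i\pi_i\alpha_{ij}\big(h_i(x)-g_i(x)\big)\Big].$$

The vector $(\pi_i\alpha_{ij})_i$ is a column of the matrix. Lemma 2 therefore gives

$$\Big|\mathbb E\sum_i\pi_i\Gamma_i(g_i)\Big|\le\frac\epsilon2\sum_j\sum_i\pi_i\alpha_{ij}=\frac\epsilon2\sum_i\pi_i.\tag{8}$$

Taking all clients and $\pi_i=1$ proves (a).

For (b) we use Forster's theorem in the following form (Barthe, 1998; Forster, 2002; Hopkins et al., 2020). Given $k$ nonzero vectors in a space of dimension $r$, some subspace of dimension $r'\ge1$ contains $k'\ge kr'/r$ of them and has the following property. There is an isomorphism $\Psi$ from it onto $\mathbb R^{r'}$ such that the normalized images $w_i$ of these $k'$ vectors satisfy $\sum_iw_iw_i^\top=(k'/r')\,\mathrm{Id}$.

Apply this to the vectors of any $k_0$ clients, and put $\pi_i=1/\|\Psi\alpha_i\|_2$ for the $k'$ selected clients. The rows $\pi_i\alpha_i$ then have Lewis weights $r'/k'\le r/k_0$. For $k_0=\lceil C\frac r\epsilon\ln\frac{2r}\epsilon\rceil$ with a large absolute constant $C$, all these rows are light. So trained clients have gap zero, and each client is trained with probability at most $1/8$. By (8),

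$$\mathbb E\sum_{i\notin I}\pi_i\big(\Gamma_i(g_i)-\epsilon\big)\le\Big(\frac\epsilon2-\frac{7\epsilon}8\Big)\sum_i\pi_i<0.$$

In some outcome, an untrained client therefore has gap below $\epsilon$. We have shown that among any $k_0$ clients, one is $\epsilon$-served by the models of the others.

It follows that in any set of clients, fewer than $k_0$ are not $\epsilon$-served by the rest of the set. By symmetry within a random set of $T+1$ clients, the last is not served by the first $T$ with probability at most $k_0/(T+1)$. This is the first claim of (b).

The same argument applies within any subset of the clients. So some $2k_0$ of the currently unserved clients serve at least half of those clients. If at most $2k_0$ remain, take them all. After at most $1+\log_2N$ rounds every client is served. $\square$

## D Proof of Theorem 4 and Theorem 5

Both theorems use one construction, with a parameter $\rho\in(0,1]$. Let $n=2^q$, and let $\chi_c(a)=(-1)^{\langle a,c\rangle}$ for $a,c\in\mathbb F_2^q$. A point $x$ consists of $B$ blocks of $n$ signs, and $\mathcal H$ consists of the $nB$ coordinate functions.

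Each block has $2n$ source clients, indexed by $(a,\sigma)\in\mathbb F_2^q\times\{\pm1\}$. Let $Q_a$ be the product distribution on $\{\pm1\}^n$ whose coordinate $c$ has mean $\rho\chi_c(a)$. Source $(a,\sigma)$ draws a uniform label $y$ and an independent $w\sim Q_a$. It sets its own block of $x$ to $y\sigma w$ and fills the other blocks with independent uniform signs.

Each block also has $n$ mixture clients, indexed by $c\in\mathbb F_2^q$. The vector $\alpha_c$ is uniform on the $n$ sources $(a,\chi_c(a))$ of that block, and client $c$ has distribution $\mathcal D_{\alpha_c}$. Each source client uses one of these vectors as well. Thus $N=3nB$ and $\kappa\le2B$.

Fix a block and a predictor $g$. Average $g$ over the other blocks, and let $g^{\mathrm o}(w)=(g(w)-g(-w))/2$ be the odd part of the result. The risk of $g$ for client $c$ is $(1-\mathrm{adv}_c(g))/2$, where

$$\mathrm{adv}_c(g)=\mathbb E_a\big[\chi_c(a)\,\mathbb E_{Q_a}g^{\mathrm o}\big]\tag{9}$$

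and $a$ is uniform. Coordinate $c$ of this block has advantage $\rho$, and all other members of $\mathcal H$ have advantage zero. So that coordinate is the personalized model of client $c$.

*Proof of Theorem 4.* Take $B=1$ and $\rho=1$, so that the personalized risks are zero. By (9) and Parseval's identity, $\sum_c\mathrm{adv}_c(g)^2\le1$ for every $g$. Risk at most $1/4$ requires advantage at least $1/2$, which can hold for at most four values of $c$. $\square$

*Proof of Theorem 5.* Take $\rho=4\epsilon$. In at least half of the blocks, the set $C$ of chosen coordinates satisfies $|C|\le2K/B\le\ln n/(2\rho^2)$. Fix such a block. Let $\psi_a$ be the density of the marginal of $Q_a$ on $C$, relative to the uniform distribution. If $g$ depends only on the chosen coordinates, then (9) and the Cauchy–Schwarz inequality give

$$\mathrm{adv}_c(g)\le U_c:=\big\|\mathbb E_a[\chi_c(a)\psi_a]\big\|_{L_2}.$$

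By Parseval's identity,

$$\sum_cU_c^2=\mathbb E_a\|\psi_a\|_{L_2}^2=(1+\rho^2)^{|C|}\le\sqrt n.$$

Client $c$ can be $\epsilon$-served only if $U_c\ge\rho-2\epsilon=2\epsilon$. This holds for at most $\sqrt n/(4\epsilon^2)\le n/4$ clients of the block. Hence at least $(B/2)(3n/4)=N/8$ clients are not served. $\square$

## E Proof of Theorem 6

*Proof.* Let $q=r/2$, and let $\mathcal X$ be the set of rankings of $q$ items. The class $\mathcal H$ consists of the comparisons $h_{ab}$ for $a\ne b$, where $h_{ab}(x)=+1$ if and only if $a$ is ranked above $b$.

There are $2q$ source clients $(a,y)$. Source $(a,y)$ draws a uniform ranking with $a$ on top and labels it $y$. Its collaboration vector puts all weight on itself. For each pair $a<b$ there is also a client whose distribution and collaboration vector are the even mixture of $(a,+1)$ and $(b,-1)$.

The matrix $\mathbf A$ has rank $2q=r$, and every client has a model of risk zero in $\mathcal H$. For the pair $a<b$ this model is $h_{ab}$. Since $q\ge5$, the pairs make up at least half of the clients.

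View the $K$ chosen comparisons as edges of a graph on the items, and suppose that $a$ and $b$ are not adjacent. Draw a uniform ranking $x$ with $a$ on top, and swap $a$ and $b$ to obtain $x'$. Then $x'$ is a uniform ranking with $b$ on top.

With probability at least $1/(\deg a+\deg b+1)$, item $b$ is ranked in $x$ above all neighbors of $a$ and of $b$. On this event every chosen comparison agrees on $x$ and $x'$. The client labels $x$ and $x'$ differently, so any predictor based on the chosen comparisons has risk at least

$$\frac1{2(\deg a+\deg b+1)}.$$

The average of $\deg a+\deg b$ over all pairs is at most $4K/q$. By Markov's inequality, at least three quarters of the pairs have $\deg a+\deg b\le16K/q\le0.16/\epsilon$. Also $K\le q/(100\epsilon)\le q^2/100$, so at most a quarter of the pairs are edges. Hence at least half of the pairs, and so at least $N/4$ clients, have risk at least $1/(0.32/\epsilon+2)$. This exceeds $\epsilon$ because $\epsilon\le1/4$. $\square$
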